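# OPTIMAL RANDOMIZED STATIONARY RULES FROM APPROXIMATE SOLUTIONS OF THE AVERAGE COST EQUATION—DENUMERABLE STATES, FINITE DECISION SETS, BOUNDED COSTS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A system moves in discrete time on a denumerable set $I$ of states. In state $i$ one of $K_i$ decisions is taken. Decision $k$ costs $w_{ik}$ and sends the system to $j$ with probability $q_{ij}(k)$, whatever the earlier history. Let $Y_t$, $\Delta_t$ and $W_t$ be the state, decision and cost at time $t=0,1,\dots$. Unless the contrary is stated, we assume

(A) every $K_i$ is finite;

(B) the costs $w_{ik}$ are bounded.

Following Derman [5], we write $C$ for the class of all rules, which may randomize and use the whole history. The class $C'$ consists of the stationary rules, which take decision $k$ in state $i$ with a fixed probability $D_{ik}$. The class $C''$ consists of the nonrandomized stationary rules, which we identify with functions $i\mapsto f(i)$. For $Y_0=i$ put

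$$Q_{T,R}(i)=(T+1)^{-1}\sum_{t=0}^T E_RW_t,\qquad Q_R(i)=\limsup_{T\to\infty}Q_{T,R}(i).$$

A rule is *optimal* if it minimizes $Q_R(i)$ over $C$ for every $i$.

For a real function $v$ on $I$ that is bounded below, let

$$qv(i,k)=\sum_j q_{ij}(k)v_j,\qquad (Uv)_i=\min_k\{w_{ik}+qv(i,k)\}.$$

Then $g_n=U^n0$ is the least expected total cost of the first $n$ periods. The sequence $\inf_i g_n(i)$ is superadditive, so that

$$g=\lim_{n\to\infty}n^{-1}\inf_i g_n(i)$$

exists. Clearly $\liminf_T Q_{T,R}(i)\ge g$ for all $R$ and $i$.

The main theorem of [5], Theorem 1 there, states that $C''$ contains an optimal rule if

$$g+v=Uv \tag{1}$$

has a bounded solution. (No constant other than $g$ can occur with a bounded solution.) In that case $g_n(i)-ng$ is bounded. Some hypothesis is needed even for $C'$. Fisher and Ross [8], answering a question in [5], found a system in which a nonstationary rule is better than every stationary one. Ross [14] showed that $C'$ need not even contain nearly optimal rules.

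Later work replaced (1) by the inequality

$$Uv\le g+v,\qquad v \text{ bounded below}, \tag{2}$$

whose minimizing decisions still form an optimal rule. Let $\varphi_\alpha$ be the least expected $\alpha$-discounted cost, $m_\alpha=\inf_i\varphi_\alpha(i)$, and $h_\alpha=\varphi_\alpha-m_\alpha$. Ross [13] obtained (1) when $h_\alpha(i)$ is bounded in $\alpha$ and $i$. Sennott [16] and Schäl [15] obtained (2) when it is bounded in $\alpha$ for each $i$. Feinberg, Kasyanov and Zadoianchuk [7] (see also [6]) need only

$$\liminf_{\alpha\uparrow1}h_\alpha(i)<\infty,\qquad i\in I. \tag{3}$$

Another line of work uses stability of the system or growth of the costs; see Hordijk [11], Borkar [3], Yu [18], and Xia, Guo and Cao [17]. These existence theorems produce an optimal member of $C''$ or an optimal steady-state distribution.

We ask what remains true when (1) can be solved only approximately. Suppose that for each $\varepsilon>0$ some bounded $v$ satisfies $|g+v-Uv|\le\varepsilon$. Iteration then gives

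(H) $g_n(i)/n\to g$ uniformly in $i$.

Nearly optimal rules are easy to find under (H). Their limits, however, need not be optimal, and there may be neither an optimal member of $C''$ nor an optimal steady-state distribution. We show that (A), (B) and (H) nevertheless yield an *exactly* optimal rule in $C'$, and that this rule is also optimal along almost every path. Thus the error $O(1)$ in Derman's theorem can be relaxed to $o(n)$, at the price of randomizing.

For the expected cost, (H) can be replaced by the following condition, which is implied by each of (H), (2) and (3).

(G) There are real functions $v^1\ge v^2\ge\cdots$ on $I$, each bounded below, and numbers $\varepsilon_n\to0$, such that $Uv^n\le g+\varepsilon_n+v^n$.

The theorems of [7], [15] and [16] allow unbounded costs and give a rule in $C''$. Section 2 shows that neither feature can be retained under (H), and that the ordering in (G) cannot be omitted. Section 3 contains the main theorem and determines exactly which uniform bounds on $|g_n-ng|$ guarantee an optimal rule in $C'$ or in $C''$. Section 4 gives two conditions under which randomization is unnecessary. The second removes both the recurrence and the uniformity over rules from Theorem 3 of [5].

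**2. Counterexamples.** The first example is the second example of [5], with particular constants. The states are $0,1,2,\dots$. From $0$ the system moves to $j\ge1$ with probability $2^{-j}$. At $j\ge1$ one may stay or return to $0$. State $j$ costs $a_j$, where $a_0>a_1>\cdots$ and $a_j\to0$.

The rule that stays exactly at the states $\ge j$ spends an expected time of at most $2^j$ below $j$. Hence

$$0\le g_n(i)\le 2^ja_0+na_j,\qquad j\ge1,$$

and (H) holds with $g=0$. Under a rule in $C''$, the system started at $0$ is either absorbed in a state of positive cost or returns to $0$ every second period. So no rule in $C''$ is optimal, and (2) has no solution. No steady-state distribution has cost $0$, since all costs are positive.

The error here can grow as slowly as we please. Let $\psi$ be positive, nondecreasing and unbounded. Put $a_0=\psi(1)/3$, choose $1=n_1<n_2<\cdots$ with $\psi(n_j)\ge(2^j+1)a_0$, and put $a_j=a_0/n_{j+1}$. For $n_j\le n<n_{j+1}$ we obtain $g_n(i)\le(2^j+1)a_0\le\psi(n)$.

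The second example shows that neither the uniformity in (H) nor the ordering in (G) can be dropped. Put $a(s,k)=(s^2+k)!$. There are junctions $s=1,2,\dots$, and junction $s$ has decisions $1,\dots,s$. Decision $k$ begins a deterministic passage to junction $s+1$. The passage consists of $a(s,k)$ periods of cost $1$, followed by $k\,a(s+1,k)$ periods of cost $1/k$. The intermediate positions are the remaining states.

Consider the rule that chooses $\min(s,n)$ at junction $s$. Along its path from $i$, define

$$v^n_i=\sup_{N\ge0}\sum_{t<N}(W_t-2/n).$$

For large $s$, the second part of passage $s$ contributes $-a(s+1,n)$ to the sum, and the first part of the next passage contributes at most $a(s+1,n)$. Thus $0\le v^n<\infty$ and $Uv^n\le 2/n+v^n$. It follows that $g=0$, and that $g_N(i)/N\to0$ and $\inf_{R\in C''}Q_R(i)=0$ for every $i$.

Now start at junction $1$ and use any $R\in C'$. The decisions $\kappa_s$ at the junctions are independent. By induction, the arrival times $t_s$ satisfy

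$$t_s\le a(s,s),\qquad t_{s+1}\le(\kappa_s+1)\,a(s+1,\kappa_s)\le a(s+1,\kappa_s+1)/s.$$

Let $l_s$ be the least integer with $P(\kappa_s\le l_s)\ge\frac12$. If $l_s<l_{s+1}$, the event $\kappa_s\le l_s<\kappa_{s+1}$ has probability at least $\frac14$. On this event the first $N=a(s+1,l_s+1)$ periods cost at least $N(1-1/s)$. So if $l_s<l_{s+1}$ infinitely often, then $Q_R(1)\ge\frac14$.

Otherwise $l_s$ is eventually a constant $l$. With probability at least $\frac12$, each period of passage $s$ then costs at least $1/l$. The passage lasts at least $N=a(s+1,1)$ periods, and $t_s=o(N)$, so $Q_R(1)\ge1/(2l)$. Hence no rule in $C'$ is optimal.

The third example shows that in (B) a lower bound on the costs is not enough. The states are $*$, $0$, and $j,j'$ for $j\ge1$.

- State $*$ costs nothing and leads to $j$ with probability $2^{-j}$.
- State $0$ costs $-7/3$ and leads to $j$ with probability $7\cdot8^{-j}$.
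- At $j$, decision 1 costs $2^j$ and leads to $0$. Decision 2 costs nothing and leads to $j'$.
- State $j'$ costs $2^{-j}$. It leads to $0$ with probability $2^{-2j-1}$, and otherwise to itself.

For $N\ge1$ put $v_0=0$, $v_j=\min(2^j,2^N)$, $v_{j'}=\min(2^{j+1},2^N)$ and $v_*=\sum_j2^{-j}v_j$. Substitution gives $|Uv-v|\le2^{-N}$. So (H) holds with $g=0$, and $\inf_RQ_R(*)=0$.

The rule that never takes decision 2 has $Q_R(*)=\infty$. Under any other stationary rule, $0$ is reached with probability one and is positive recurrent. The expected cost of a cycle is $7\sum_j4^{-j}D_{j2}>0$, so $Q_R(*)>0$ by the ergodic theorem and Fatou's lemma. Again no rule in $C'$ is optimal.

**3. Sufficient conditions.** We first verify that (G) follows from the other conditions. For (2) this is obvious. If $g_n\le n(g+\varepsilon)$ for some $n\ge1$, then

$$v=\min_{0\le m<n}\{g_m-m(g+\varepsilon)\} \tag{4}$$

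is bounded and satisfies $Uv\le g+\varepsilon+v$. Indeed, $U$ is monotone and commutes with the addition of constants, and $g_n-n(g+\varepsilon)\le g_0$. (This is a familiar device for such operators; compare [9].) Any sequence of bounded functions can be made decreasing by subtracting constants. So (H) implies (G) with bounded $v^n$, and under (H) we always take the $v^n$ bounded.

Next, the discounted optimality equation [2] gives

$$(1-\alpha)m_\alpha+h_\alpha(i)=\min_k\{w_{ik}+\alpha\,qh_\alpha(i,k)\}\le(Uh_\alpha)_i .$$

Since $h_\alpha$ is bounded, iteration yields

$$(1-\alpha)m_\alpha\le g. \tag{5}$$

Under (3), the same equation together with (5), (A) and Fatou's lemma shows that $\liminf_{\alpha\uparrow1}h_\alpha$ satisfies (2). In view of the first example, (G) is strictly weaker than (3).

THEOREM 1. *If* (A), (B) *and* (G) *hold, then there is a rule $R^*\in C'$ such that, for every $i$ and every $R\in C$,*

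$$\lim_{T\to\infty}Q_{T,R^*}(i)=g\le\liminf_{T\to\infty}Q_{T,R}(i).$$

*There is also an $f^*\in C''$ such that, under $R^*$ and from every initial state, the times $t$ with $\Delta_t\ne f^*(Y_t)$ have density zero with probability one.*

*If* (A), (B) *and* (H) *hold, then $R^*$ can be chosen so that in addition $n^{-1}\sum_{t<n}W_t\to g$ with probability one from every initial state. Under every rule the lower limit of these averages is at least $g$ with probability one.*

The proof has two parts. We first join the approximate solutions into one function whose error tends to zero at infinity. This gives a rule that can fail only through its positive recurrent classes. On each such class we then find an optimal steady state or destroy positive recurrence without adding to the long-run cost.

Two standard facts will be used. The first concerns an irreducible recurrent chain [4]. Its invariant measure $x$ is unique up to a factor, and $x_i/x_o$ is the expected number of visits to $i$ in a cycle from a state $o$ back to $o$. The second is the martingale strong law [10]. If martingale differences $\zeta_t$ satisfy $\sum_{t\ge1} E\zeta_t^2/t^2<\infty$, then $\sum_{t<n}\zeta_t=o(n)$ almost surely (a.s.).

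Put

$$c_{ik}=w_{ik}-g,\qquad S_n=\sum_{t<n}(W_t-g),$$

and let $\|\cdot\|$ be the supremum norm. For a measure $x=\{x_{ik}\}$ on the pairs $(i,k)$, write $x_i=\sum_kx_{ik}$ and $|x|=\sum_ix_i$. When $|x|<\infty$, write $c(x)=\sum c_{ik}x_{ik}$. Also put

$$\delta(x)=\sum_j\Big|x_j-\sum_{i,k}x_{ik}q_{ij}(k)\Big|,\qquad d(x)=\sum_i\big(x_i-\max_kx_{ik}\big).$$

We call $x$ *invariant* if $\delta(x)=0$. The quantity $d(x)$ measures how much $x$ randomizes.

The first lemma collects lower bounds. The martingale in it is of the kind used by Mandl [12], and the passage to limits of measures follows the approach of Borkar [3].

LEMMA 1. *Assume* (A) *and* (B).

(a) *For $\varepsilon>0$ let $Z_\varepsilon=\sup_{0\le s\le n}(S_s-S_n-3\varepsilon n)$, the supremum being over both $s$ and $n$. Then $EZ_\varepsilon^2\le\Gamma_\varepsilon$, for a finite constant that does not depend on the rule or the initial state. In particular, $\liminf S_n/n\ge0$ a.s.*

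(b) *Every finite invariant measure $x$ has $c(x)\ge0$.*

(c) *Let probability measures $\mu^n$ converge pointwise to $\mu$, with $\delta(\mu^n)\to0$ and $\limsup c(\mu^n)\le0$. Then $\mu$ is invariant and $c(\mu)=0$.*

PROOF. Choose $N\ge1$ with $g_N\ge N(g-\varepsilon)$, and put $u=\max_{0\le m<N}\{g_m-m(g-\varepsilon)\}$. As for (4), $u$ is bounded and $Uu\ge g-\varepsilon+u$. That is,

$$r_{ik}:=c_{ik}+\varepsilon+qu(i,k)-u_i\ge0\qquad\text{for all }i,k. \tag{6}$$

Under any rule, $M_n=\sum_{t<n}\{u(Y_{t+1})-qu(Y_t,\Delta_t)\}$ is a martingale with increments bounded by $b=2\|u\|+1$. Summing (6) over $s\le t<n$ gives $S_n-S_s\ge-\varepsilon n-2\|u\|+M_n-M_s$. Therefore

$$0\le Z_\varepsilon\le2\|u\|+2\sup_n(|M_n|-\varepsilon n).$$

Azuma's inequality [1] states that $P(|M_n|>y)\le2\exp(-y^2/2nb^2)$ for $y>0$. Hence, for $a>0$,

$$P\Big(\sup_n(|M_n|-\varepsilon n)>a\Big)\le 2e^{-\varepsilon a/b^2}\sum_{n\ge1}e^{-\varepsilon^2n/2b^2}.$$

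This bounds $EZ_\varepsilon^2$. Since $S_n\ge-3\varepsilon n-Z_\varepsilon$, (a) follows.

For a finite measure $x$, the sum $r(x)=\sum r_{ik}x_{ik}$ differs from $c(x)+\varepsilon|x|$ by at most $\|u\|\delta(x)$. As $r(x)\ge0$ and $\varepsilon$ is arbitrary, this proves (b).

In (c), $\mu^n_j\to\mu_j$ by (A), so Fatou's lemma gives $\mu_j\ge\sum\mu_{ik}q_{ij}(k)$. Both sides have the same finite sum over $j$, so $\mu$ is invariant. Again by Fatou's lemma, $0\le c(\mu)\le r(\mu)\le\liminf r(\mu^n)\le\varepsilon$. This proves (c).

Under (G), call decision $k$ *usable* at $i$ if $qv^n(i,k)<\infty$ for some $n$, and hence for all larger $n$. A decision attaining the minimum in $(Uv^n)_i$ is usable. In Lemmas 2–4 and the proof of Theorem 1, all rules are understood to take only usable decisions. Under (H) this is no restriction.

LEMMA 2. *Assume* (A), (B) *and* (G), *and let $\eta>0$. There are $f\in C''$, a real function $V\ge0$, and numbers $0<\theta_i\le e_i\le\eta$ with the following properties. For each $a>0$, only finitely many $e_i$ exceed $a$. Every $R\in C'$ with $D_{i,f(i)}\ge1-\theta_i$ for all $i$ satisfies*

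$$\sum_kD_{ik}\{c_{ik}+qV(i,k)\}\le V_i+e_i,\qquad i\in I. \tag{7}$$

*Under* (H), *every such $R$ also satisfies, from each initial state,*

$$\limsup_{n\to\infty}n^{-1}\Big\{S_n-\sum_{t<n}e(Y_t)\Big\}\le0\quad\text{a.s.} \tag{8}$$

PROOF. By (A), we can choose finite sets $F_1\subset F_2\subset\cdots$ with union $I$ such that

$$\sum_{j\notin F_{l+1}}q_{ij}(k)\le2^{-l}\qquad\text{for all } i\in F_l\text{ and all }k.$$

Let $\rho_i=\min\{l:i\in F_l\}$. For an integer $s\ge1$ we have $i\in F_{\rho_i+s-1}$. So a transition from $i$ increases $\rho$ by more than $s$ with probability at most $2^{-s}$. Consequently, for all $i$ and $k$,

$$\sum_jq_{ij}(k)(\rho_j-\rho_i)^+\le2,\qquad \sum_jq_{ij}(k)\{(\rho_j-\rho_i)^+\}^2\le6. \tag{9}$$

Passing to a subsequence in (G) and enlarging the errors, we may suppose that $\varepsilon_n=2^{-n-2}\eta$. Put $z^n=v^n-\inf v^n$. Then $z^n\ge0$, $Uz^n\le g+\varepsilon_n+z^n$, and $z^{n+1}-z^n$ is bounded above. Let $b_n=n+\|z^n\|^4$ under (H), and $b_n=n$ otherwise. Define

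$$V_i=\min_n\{z^n_i+\varepsilon_n\rho_i+b_n\}.$$

The minimum is attained, at $n(i)$ say, because $b_n\to\infty$. If $n(i)=n$, comparison with the index $n+1$ gives

$$(\varepsilon_n-\varepsilon_{n+1})\rho_i\le\sup(z^{n+1}-z^n)+b_{n+1}-b_n .$$

Thus each value of $n(i)$ occurs at only finitely many states, and $e_i=4\varepsilon_{n(i)}$ has the required properties.

Let $f(i)$ attain the minimum in $(Uz^{n(i)})_i$. With $n=n(i)$, put

$$\xi(i,k,j)=c_{ik}+\max\{V_j-V_i,\,-z^n_i\}.$$

The definition of $V$ and the inequality $z^n_j\ge0$ give

$$c_{ik}+V_j-V_i\le\xi(i,k,j)\le c_{ik}+z^n_j-z^n_i+\varepsilon_n(\rho_j-\rho_i)^+. \tag{10}$$

For usable $k$ we have $qV(i,k)<\infty$, so $\sum_jq_{ij}(k)\xi(i,k,j)$ is finite. For $k=f(i)$ this sum is at most $3\varepsilon_n$, by (9) and (10). Hence there is a $\theta_i\in(0,e_i]$ such that $D_{i,f(i)}\ge1-\theta_i$ implies

$$\sum_{k,j}D_{ik}\,q_{ij}(k)\,\xi(i,k,j)\le e_i. \tag{11}$$

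Together with (10), this gives (7).

Now assume (H), and let $\xi_t=\xi(Y_t,\Delta_t,Y_{t+1})$. We have

$$|\xi(i,k,j)|\le\|c\|+\|z^{n(i)}\|+\varepsilon_1(\rho_j-\rho_i)^+,$$

$$\|z^{n(i)}\|^4\le V_i\le\|z^1\|+b_1+\varepsilon_1\rho_i .$$

By (9), $E\rho(Y_t)\le\rho(Y_0)+2t$. Jensen's inequality and (9) now give $E\xi_t^2=O(t^{1/2})$. The martingale strong law and (11) therefore yield $\sum_{t<n}\xi_t\le\sum_{t<n}e(Y_t)+o(n)$ a.s. By (10), $S_n\le V(Y_0)+\sum_{t<n}\xi_t$, and (8) follows.

Call a pair $(R,f)\in C'\times C''$ *good at $i$* if, under $R$ with $Y_0=i$,

- $ES_n=o(n)$;
- the times with $\Delta_t\ne f(Y_t)$ have density zero a.s.;
- when (H) is assumed, $S_n=o(n)$ a.s.

In the first and third requirements only the upper bounds need proof, by the definition of $g$ and Lemma 1(a).

LEMMA 3. *Let $R$ and $f$ be as in Lemma* 2, *and let $J$ be the set of positive recurrent states of $R$. Let $(R^*,f^*)$ agree with $(R,f)$ outside $J$. If $(R^*,f^*)$ is good at every state of $J$ that can be reached from $i$ under $R$, then it is good at $i$.*

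PROOF. Let $\sigma\le\infty$ be the first time in $J$. Until then the two rules generate the same process. Under $R$, each state outside $J$ is visited with limiting frequency zero a.s. Since only finitely many $e_j$ exceed any positive number,

$$\sum_{t<n\wedge\sigma}e(Y_t)=o(n)\quad\text{a.s. and in mean.} \tag{12}$$

By (7) and $V\ge0$,

$$ES_{n\wedge\sigma}\le V_i+E\sum_{t<n\wedge\sigma}e(Y_t)=o(n).$$

Also, under $R^*$,

$$E(S_n-S_{n\wedge\sigma})=\sum_{s<n}\sum_{j\in J}P(\sigma=s,Y_s=j)\,E(S_{n-s}\mid Y_0=j),$$

which is $o(n)$ by (B) and dominated convergence.

On $\{\sigma<\infty\}$ the almost sure requirements follow from the Markov property. Under $R$, a departure from $f$ at time $t$ has conditional probability at most $e(Y_t)$. So on $\{\sigma=\infty\}$ the requirements follow from (12), the martingale strong law and (8). The lemma is proved.

Call a stationary rule *positive* if it gives positive probability to every usable decision. All positive rules have the same closed communicating classes. Let $X$ be such a class. Call a measure $x$ *positive on $X$* if its entries are finite, and $x_{ik}>0$ exactly when $i\in X$ and $k$ is usable.

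LEMMA 4. *Assume* (A), (B) *and* (G). *Let $\mu^1,\mu^2,\dots$ be invariant probability measures, positive on $X$, with $c(\mu^n)\to0$ and $d(\mu^n)\to0$. Then some pair $(R,f)$, defined on $X$, is good at every state of $X$.*

PROOF. By bounded convergence, it suffices to arrange that a.s. $S_n=o(n)$ and the departures from $f$ have density zero.

An invariant measure $x$ that is positive on $X$ defines a rule $R(x)$ on $X$ by $D_{ik}=x_{ik}/x_i$. Its chain is irreducible and has invariant measure $\{x_i\}$. It is therefore positive recurrent when $|x|<\infty$.

Pass to a subsequence along which $\mu^n\to\mu$ pointwise. By Lemma 1(c), $\mu$ is invariant and $c(\mu)=0$. By Fatou's lemma, $d(\mu)=0$.

Suppose first that $\mu\ne0$, and let $F=\{i:\mu_i>0\}$. At each $i\in F$, the measure $\mu$ charges a single decision $f(i)$, and $F$ is a union of positive recurrent classes of $f$. The restriction of $\mu$ to each class is invariant. By Lemma 1(b) and $c(\mu)=0$, each class has average cost $g$. Use $f$ on $F$ and $R(\mu^1)$ on $X-F$, and extend $f$ arbitrarily. The system enters $F$ a.s., and the ergodic theorem completes this case.

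Suppose now that $\mu=0$. We shall add up a sparse subsequence of the $\mu^n$. Fix $o\in X$. For $Y_0=o$, let $\tau$ be the time of first return to $o$, and put

$$S^*=\max_{0\le t\le\tau}S_t\ge0.$$

Let $P^x$ and $E^x$ refer to $R(x)$ started at $o$. If measures positive on $X$ converge pointwise to such a measure, then the probability of each finite history converges. By Scheffé's lemma, so does the expectation of any bounded function of a history of fixed length.

Let $x$ be finite, invariant and positive on $X$, and put $y^n=x+\mu^n$. We claim that

$$\limsup_nE^{y^n}S^*\le E^xS^*,\qquad\limsup_nd(y^n)\le d(x). \tag{13}$$

Note that $E^xS^*\le\|c\|E^x\tau<\infty$. The second inequality follows by dominated convergence from

$$d(x+\mu^n)\le d(x)+d(\mu^n)+\sum_i\min(x_i,\mu_i^n).$$

For the first, the cycle formula gives

$$E^{y^n}\tau=\frac{|x|+1}{x_o+\mu^n_o}\le m:=\frac{|x|+1}{x_o},\qquad E^{y^n}S_\tau=\frac{c(x)+c(\mu^n)}{x_o+\mu_o^n}\to E^xS_\tau .$$

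Fix $L$. Since $y^n\to x$ pointwise, the expectations of $S^*$ and of $S_\tau$ over $\{\tau\le L\}$ converge to their values under $P^x$. By subtraction,

$$E^{y^n}(S_\tau;\tau>L)\to E^x(S_\tau;\tau>L).$$

Now $S^*\le S_\tau+3\varepsilon\tau+Z_\varepsilon$ and $P^{y^n}(\tau>L)\le m/L$. Lemma 1(a) and the Schwarz inequality give

$$\limsup_nE^{y^n}S^*\le E^x(S^*;\tau\le L)+E^x(S_\tau;\tau>L)+3\varepsilon m+(\Gamma_\varepsilon m/L)^{1/2}.$$

Letting $L\to\infty$ and then $\varepsilon\to0$ proves (13).

Enumerate $X$ and put $x^1=\mu^1$. Given $x^s$, choose $L_s$ with $P^{x^s}(\tau>L_s)<1/s$. Then put $x^{s+1}=x^s+\mu^n$, with $n$ so large that

(i) $\mu^n_i\le2^{-s}$ at the first $s$ states of $X$;

(ii) $P^{x^{s+1}}(\tau>L_l)<1/l$ for $l=1,\dots,s$;

(iii) $E^{x^{s+1}}S^*\le E^{x^s}S^*+2^{-s}$ and $d(x^{s+1})\le d(x^s)+2^{-s}$.

Requirement (ii) can be met because, by induction, the same strict inequalities hold for $x^s$. Requirement (iii) can be met by (13).

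By (i), the $x^s$ increase to a measure $x$ that is positive on $X$. It is invariant by monotone convergence, and $|x|=\infty$. By (ii), $P^x(\tau>L_l)\le1/l$ for all $l$. So $R=R(x)$ is recurrent, and $E^x\tau=|x|/x_o=\infty$. By (iii), for every $L$,

$$E^x\max_{t\le\tau\wedge L}S_t=\lim_sE^{x^s}\max_{t\le\tau\wedge L}S_t\le E^{x^1}S^*+1 .$$

Hence $E^xS^*<\infty$. Let $f(i)$ maximize $x_{ik}$. The expected number of departures from $f$ in a cycle is $d(x)/x_o$, which is finite by (iii) and Fatou's lemma.

From any state of $X$, the system under $R$ reaches $o$ a.s. It then runs through independent, identically distributed cycles. Let $N_n$ be the number of cycles begun before time $n$. Since $E^x\tau=\infty$, we have $N_n=o(n)$ a.s. Apart from the initial segment, $S_n$ is at most the sum of the values of $S^*$ over the first $N_n$ cycles. By the strong law of large numbers this sum is $O(N_n)$ a.s., and so is the number of departures from $f$. Together with Lemma 1(a), this proves the lemma.

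PROOF OF THEOREM 1. For each $n$, apply Lemma 2 with $\eta=1/n$ to obtain $f_n$, and choose a positive rule $R_n$ of the kind described there. Let $X$ be a positive recurrent class of $R_1$. It is a closed communicating class of every $R_n$.

If $X$ is not positive recurrent under some $R_n$, then no positive recurrent state of that rule can be reached from $X$. By Lemma 3, $(R_n,f_n)$ is good on $X$.

Otherwise, let $\mu^n$ be the steady-state distribution of $(Y_t,\Delta_t)$ on $X$ under $R_n$. From $i\in X$, inequality (7) gives $ES_T\le V_i+T/n$, where $V$ is the function belonging to $R_n$. Hence $0\le c(\mu^n)\le1/n$. Also $d(\mu^n)\le1/n$, because $\theta_i\le1/n$. Lemma 4 then supplies a pair that is good on $X$.

Define $(R^*,f^*)$ to be such a good pair on each class $X$, and $(R_1,f_1)$ elsewhere. By Lemma 3 it is good at every state. The lower bounds for arbitrary rules come from the definition of $g$ and from Lemma 1(a). This completes the proof.

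COROLLARY. *Let $\psi$ be positive and nondecreasing. Consider the systems that satisfy* (A), (B) *and*

$$|g_n(i)-ng|\le\psi(n),\qquad i\in I,\ n\ge1.$$

*All of them have an optimal rule in $C''$ if and only if $\psi$ is bounded. All of them have an optimal rule in $C'$ if and only if $\liminf\psi(n)/n=0$.*

PROOF. If $\psi$ is bounded, then $\liminf_n(g_n-ng)$ satisfies (2), by (A) and Fatou's lemma. This is the classical case. If $\psi$ is unbounded, the first example applies.

If $\liminf\psi(n)/n=0$, then (4) gives (G), and Theorem 1 applies. If not, then $\psi(n)\ge an$ for some $a>0$ and all $n$. The second example, with its costs multiplied by $a$, obeys the bound and has no optimal rule in $C'$.

**4. Nonrandomized rules.** Under (G), randomization is needed only when there are positive recurrent classes whose average costs decrease strictly to $g$, as in the first example.

THEOREM 2. *Assume* (A), (B) *and* (G). *Suppose that, for some $\eta>0$, no rule in $C''$ has a positive recurrent class with average cost in $(g,g+\eta]$. Then the rule $R^*$ of Theorem* 1 *can be taken in $C''$.*

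PROOF. Take $f$ from Lemma 2, and let $R=f$. By (7) and Lemma 1(b), each positive recurrent class of $f$ has average cost in $[g,g+\eta]$, and therefore equal to $g$. By the ergodic theorem, $(f,f)$ is good on these classes. By Lemma 3 it is good everywhere.

We turn to Theorem 3 of [5]. It gives an optimal rule in $C''$ under two assumptions in addition to (A) and (B). The first is that every $f\in C''$ makes the system irreducible and positive recurrent. The second is that the equations

$$g^f+v^f_i=w_{i,f(i)}+qv^f(i,f(i)),\qquad i\in I, \tag{14}$$

have solutions bounded uniformly in $i$ and $f$. Such a bound makes $h_\alpha$ uniformly bounded, so the theorem of Ross [13] already dispenses with the first assumption. The uniformity in $f$ can be removed as well.

THEOREM 3. *Assume* (A) *and* (B). *Suppose that, for each $f\in C''$, $Q_{T,f}(i)$ converges uniformly in $i$ to a constant $g^f$. This holds, in particular, if* (14) *has a bounded solution for each $f$ separately. Then some $f\in C''$ has $g^f=g$ and is optimal.*

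PROOF. Let $\alpha_n\uparrow1$. By [2], some $f_n\in C''$ attains $\varphi_{\alpha_n}$ at every state. By (5), there is a state $i_n$ with $(1-\alpha_n)\varphi_{\alpha_n}(i_n)\le g+1/n$. For the rule $f_n$ started at $i_n$, put

$$\mu^n_{ik}=(1-\alpha_n)\sum_{t\ge0}\alpha_n^tP(Y_t=i,\Delta_t=k).$$

These are probability measures with $\delta(\mu^n)\le2(1-\alpha_n)$, $c(\mu^n)\le1/n$ and $d(\mu^n)=0$. Pass to a subsequence with a pointwise limit $\mu$.

We shall find a single $f\in C''$, and probability measures $\nu^n$ carried by the pairs $(i,f(i))$, such that

$$\delta(\nu^n)\to0,\qquad\limsup c(\nu^n)\le0. \tag{15}$$

If $\mu\ne0$, then $d(\mu)=0$, so $\mu$ is carried by the pairs $(i,f(i))$ for some $f$. By Lemma 1(c) we may take $\nu^n=\mu/|\mu|$.

If $\mu=0$, we use a gliding hump argument. Along a further subsequence there are disjoint finite sets $F_n$ with $\sum_{i\in F_n}\mu^n_i\to1$. Let $f=f_n$ on $F_n$, with $f$ arbitrary elsewhere, and let $\nu^n$ be $\mu^n$ conditioned on $i\in F_n$. Then $\sum|\nu^n_{ik}-\mu^n_{ik}|\to0$, and (15) follows.

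Start the chain of $f$ with distribution $\{\nu^n_i\}$. The distributions of $Y_t$ and $Y_0$ differ by at most $t\,\delta(\nu^n)$ in $\ell^1$. So, for each $T$,

$$\inf_iQ_{T,f}(i)\le\sum_i\nu^n_iQ_{T,f}(i)\le g+c(\nu^n)+T\|c\|\delta(\nu^n).$$

Letting $n\to\infty$ gives $\inf_iQ_{T,f}(i)\le g$. Letting $T\to\infty$ and using the uniform convergence gives $g^f\le g$. Since $g$ is a lower bound for every rule, the theorem follows.

The hypothesis of Theorem 3 does not imply (3). Take states $0,1,2,\dots$ and an absorbing state $*$. Let $0$ lead to $j\ge1$ with probability $2^{-j}$. At $j$, decision 1 leads to $0$. Decision 2 costs $-1$, and leads to $*$ with probability $1/j$ and otherwise to $0$. All other costs are zero.

For each $f$, either no cost is ever incurred or the expected time to absorption is bounded. So the expected total cost is a bounded solution of (14), with $g^f=0$. Taking decision 2 at $j$ alone gives expected total cost $-j$ from $0$. Hence $h_\alpha(*)\to\infty$ as $\alpha\uparrow1$.

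**5. Remarks.** Condition (A) cannot simply be omitted from Theorem 1. A single state with decisions of cost $1,\frac12,\frac13,\dots$ satisfies (H), with minima read as infima, and has no optimal stationary rule.

Condition (G) is sufficient but not necessary for a stationary rule to be optimal. It forces the optimal cost from every state to equal $g$. This can fail in a stable system whose remote states are cheap, so Theorem 1 does not contain the results of [11] or [17].

The pathwise convergence of the average cost has been proved only under (H). We have not considered the convergence of the policy improvement procedure. Denumerability of $I$ is used in Lemmas 2–4, and we do not know whether Theorem 1 extends to general state spaces.
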